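# Minimax estimation of small overlapping communities in sparse multi-layer directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Qing (2024) introduced a mixed membership model for directed networks with $n$ nodes, $L$ layers and sparsity $\rho$. For communities of comparable size, that work gave a per-node error bound with leading term $\sqrt{\log(n+L)/(\rho^2n^2L)}$. We determine how far the size condition can be relaxed.

We assume a fixed number $K$ of communities, a pure node in each, and sparse layers ($n\rho\le1$). We also assume that the sending profiles and the receiving profiles of the communities are linearly independent with a small fixed margin. Size is measured by a lower bound $s\in[1,n/(100K)]$ on the smallest eigenvalue of the membership Gram matrix. The case $s=1$ allows a community with a single member.

For $\rho^2n^2L\ge C\log n$, the minimax per-node error at $s=1$ has order $\sqrt{\log n/(\rho^2n^2L)}$. It keeps this order until $s$ reaches the scale $s_*=(\rho^2nL)^{-1/2}$. Within a constant factor of $s_*$, it drops to $\sqrt{\log n/(s\rho^2n^2L)}+\sqrt{\log n/(\rho nL)}$. One polynomial-time estimator attains both rates without knowing $s$. At $s=1$ and for $L\ge2$, uniform consistency is possible exactly when $\rho^2n^2L/\log n\to\infty$. Examples show that the condition on the profiles cannot be omitted, or imposed on the sending side alone.

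## 1. Introduction

A multi-layer directed network records several directed relations on one set of nodes. In the multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM) of Qing [1], each node has a sending and a receiving membership vector. These vectors form two $n\times K$ matrices $\Pi_r$ and $\Pi_c$ shared by all layers, and each layer has its own unknown block matrix.

The estimator of [1], called CSPDSoS, applies vertex hunting to the eigenvectors of a debiased sum of squared adjacency matrices. Theorem 1 of [1] states that its per-node error is

$$
O\Big(\sqrt{\tfrac{\log(n+L)}{\rho^2n^2L}}\Big)+O\Big(\frac1n\Big)\qquad\text{when }\rho^2n^2L\gg\log(n+L). \tag{1}
$$

The argument needs balanced communities. Condition 1 of [1] is written with $O(\cdot)$, but it is used as the requirement that $\lambda_K(\Pi_r^\top\Pi_r)$ and $\lambda_K(\Pi_c^\top\Pi_c)$ have order $n/K$.

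The trade network fitted in the same paper is far from balanced. There $n=213$ and $K=6$, and Table 5 of [1] lists a column of $\hat\Pi_c$ with mean $0.0364$ and variance $0.0060$. Its squared norm is about $1.6$, so $\lambda_K(\hat\Pi_c^\top\hat\Pi_c)$ is at most about $1.6$, whereas $n/K=35.5$. A community consisting of one pure node would give the value $1$. This leads us to ask whether many layers can compensate for such small communities.

Existing optimality results concern large communities or strong signals. For two balanced blocks, the scale $\rho^2n^2L\asymp1$ is only a conjectured computational barrier, and recovery is statistically possible well below it [4]. In a related subspace model, the quadratic error of the sum-of-squares method can be removed when the signal is strong [5]. These results suggest that (1) reflects the method rather than the problem. We show that its leading term and its sparsity condition, with $\log n$ in place of $\log(n+L)$, are the statistical limits once small communities are admitted.

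**Table 1.** Minimax per-node error under the assumptions of Corollary 1. Here $s_*=(\rho^2nL)^{-1/2}$.

| Lower bound $s$ on $\lambda_K(\Pi_r^\top\Pi_r)$ | Order of the error |
|---|---|
| $s=1$, or $s\le cs_*$ | $\sqrt{\log n/(\rho^2n^2L)}$ |
| $Cs_*\le s\le 1/(n\rho)$ | $\sqrt{\log n/(s\rho^2n^2L)}$ |
| $s\ge\max\{Cs_*,\,1/(n\rho)\}$ | $\sqrt{\log n/(\rho nL)}$ |

We fix $K$ and replace balance by a weaker *visibility* condition (Assumption 1 below). Our contributions are as follows.

(1) We prove the lower bounds in Table 1. They apply to all estimators, even when $\Pi_c$ is known and balanced. In particular, increasing $s$ from $1$ to $cs_*$ brings no gain, although $s_*$ can be of order $\sqrt{n/\log n}$.

(2) For $n\rho\le1$ and $\rho^2n^2L\ge C\log n$, we give a polynomial-time estimator that attains every rate in Table 1. It needs no size condition on either side of the network. Its error has neither the term $1/n$ nor the $\log L$ of (1).

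(3) We show that some condition beyond the assumption of [1] on the block matrices is needed. Without visibility, estimation can be impossible for every $L$. With visibility of the sending side only, it can be impossible even when $\rho^2n^2L=n$.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the method. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. Proofs are in Appendix A.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\lambda_k$ and $\sigma_k$ for the $k$th largest eigenvalue and singular value, and $\preceq$ for the semidefinite order. The all-ones vector is $\mathbf 1$. The truncation $[x]_b=\max\{-b,\min\{x,b\}\}$ acts entrywise on matrices. Constants $c,C$ depend only on $K$ and on the visibility constant $\gamma$, and may change between occurrences. Terms $o(1)$ vanish as $n\to\infty$, uniformly in the parameters other than $K$ and $\gamma$.

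## 2. Related work

### 2.1. Spectral methods for multi-layer networks

Lei and Lin [2] introduced the debiased sum of squares, and Su et al. [3] extended it to directed networks. Lei, Zhang and Zhu [4] studied two balanced undirected blocks with $n^2\rho\to\infty$. They located the statistical threshold at $\rho nL\asymp1$. Under the low-degree conjecture, they located the computational threshold at $\rho^2n^2L\asymp1$ up to logarithms.

Agterberg [5] obtained optimal Frobenius rates for a common subspace under sub-Gaussian noise. Formally translated to our setting, the signal condition there is at least as strong as $\rho^2s^2L\gtrsim1$. At $s=1$, this asks for $n^2/\log n$ times as many layers as our condition.

Quadratic error terms are known to be unavoidable for wide matrices with an unrestricted right factor [6]. In our lower bounds, each layer has only one unknown sign. Taylor, Caceres and Mucha [7] studied the detection of small communities by aggregating layers.

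### 2.2. Overlapping community detection

For one layer, Mao, Sarkar and Chakrabarti [8] gave per-node upper bounds, and Jin and Ke [9] gave a sharp lower bound. The last line of Table 1 is the multi-layer analogue of these familiar rates. Agterberg and Zhang [10] estimated mixed memberships of tensors under a spectral signal condition. Park and Arroyo [11] allowed layer-specific degree parameters, and proved that the minimax error in their larger model does not decrease with $L$.

Anchor-based estimators for topic models [12] and factor models [13] also work with few pure variables. Yan and Levin [14] gave entrywise eigenvector estimates without incoherence, above the spectral threshold.

### 2.3. Connections to previous work

We know of no earlier determination of the minimax per-node error of a multi-layer model as a function of community size. Our method keeps two steps of [1], namely the debiased eigenvectors and the successive projection algorithm (SPA) [15]. It also uses truncated means in the spirit of Catoni [16], and adapts the moment comparison of Bandeira and van Handel [17].

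The scale $s_*$ is a spectral threshold of the type found in [18]. Second moments and posterior overlaps are standard tools below such thresholds [19, 20]. Here the pure node reveals part of the hidden signal, so a direct comparison with pure noise does not give the lower bound. We instead bound the information that the rest of the network carries about one further node.

## 3. Model framework: multi-layer MM-ScBM without balance

We address three questions.

- **Question 1.** Can memberships be estimated at the sparsity in (1) when a community has a single member?
- **Question 2.** How does the best possible error depend on community size?
- **Question 3.** What must be assumed in place of balance?

**Definition 1** (multi-layer MM-ScBM [1]). Let $K\ge2$ and $\rho\in(0,1]$. Let $\Pi_r,\Pi_c\in[0,1]^{n\times K}$ have rows summing to one. Each contains every standard basis vector as a row, and the corresponding nodes are called *pure*. Let $B_1,\dots,B_L\in[0,1]^{K\times K}$. We observe independent variables

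$$
A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\qquad \Omega_l=\rho\,\Pi_rB_l\Pi_c^\top,\qquad i,j\in[n],\ l\in[L].
$$

Throughout, we put

$$
d=n\rho,\qquad \Delta=\rho^2n^2L,\qquad s_*=\sqrt{n/\Delta},\qquad \Gamma_r=\Pi_r^\top\Pi_r/n,\qquad\Gamma_c=\Pi_c^\top\Pi_c/n .
$$

**Assumption 1** (visibility). For a fixed $\gamma>0$,

$$
H_r:=\frac1L\sum_{l}B_l\Gamma_cB_l^\top\succeq\gamma I,\qquad H_c:=\frac1L\sum_{l}B_l^\top\Gamma_rB_l\succeq\gamma I .
$$

The matrix $H_r$ is the normalized Gram matrix of the connection profiles of the $K$ pure senders, taken over all receivers and layers. The matrix $H_c$ is the same object for the pure receivers.

Assumption 2 of [1] asks that $L^{-1}\sum_lB_lB_l^\top$ and $L^{-1}\sum_lB_l^\top B_l$ be bounded below. Together with balance, it implies visibility.

**Remark 1.** Visibility does not force any community to be large. Suppose that the $B_l$ have independent uniform entries, as in the simulations of [1]. Then

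$$
\mathbb E[B_l\Gamma_cB_l^\top]=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{12}\operatorname{tr}(\Gamma_c)I\succeq \tfrac{1}{12K}I,
$$

and likewise for $H_c$. Apply the law of large numbers to the $K^4$ products of entries of $B_l$. With probability tending to one as $L\to\infty$, Assumption 1 then holds with $\gamma=1/(13K)$ for all $\Pi_r$ and $\Pi_c$ simultaneously.

Let $\Theta(s)$ be the set of parameters $\theta=(\Pi_r,\Pi_c,B_1,\dots,B_L)$ that satisfy Assumption 1 and $\lambda_K(\Pi_r^\top\Pi_r)\ge s$. The pure nodes give $\Pi_r^\top\Pi_r\succeq I$, so $\Theta(1)$ imposes no size condition. The per-node loss and the minimax error are

$$
\ell(\hat\Pi,\Pi_r)=\min_{\mathcal P}\max_{i\in[n]}\|e_i^\top(\hat\Pi-\Pi_r\mathcal P)\|_1,
$$

$$
\mathcal R(s)=\inf\Big\{t:\ \inf_{\hat\Pi}\sup_{\theta\in\Theta(s)}\mathbb P_\theta\big(\ell(\hat\Pi,\Pi_r)>t\big)\le\tfrac14\Big\},
$$

where $\mathcal P$ ranges over permutation matrices. Transposing every layer turns each result below into the corresponding result for $\Pi_c$.

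## 4. Methodology

### 4.1. Oracle case

CSPDSoS uses $S_r=\sum_l(A_lA_l^\top-D_l^r)$, where $D^r_l$ is the diagonal matrix of out-degrees. This matrix counts pairs of edges that have the same layer and the same receiver. Two given senders have at most $\Delta/n$ such pairs in expectation.

We use the pairs with *different* receivers, which are about $n$ times as numerous. Let $W$ be an $n\times K$ matrix whose rows are signed basis vectors, and set

$$
Q_l=A_l(WW^\top-I)A_l^\top .
$$

Since $WW^\top-I$ has zero diagonal, every entry of $Q_l$ is a sum of products of distinct edge indicators. Therefore

$$
\mathbb EQ_l=d^2\,\Pi_rB_l\big(FF^\top-\Gamma_c/n\big)B_l^\top\Pi_r^\top,\qquad F=\Pi_c^\top W/n. \tag{2}
$$

This identity includes the diagonal. If $W$ is suitably correlated with $\Pi_c$, then $\sum_l\mathbb EQ_l=\Delta\Pi_rG\Pi_r^\top$ for a well-conditioned $K\times K$ matrix $G$.

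Let $V\in\mathbb R^{n\times K}$ be such that $\Pi_r^\top V$ is invertible. The rows of $\sum_l\mathbb EQ_lV$ then lie in a simplex whose vertices are the rows of the pure nodes. SPA finds these vertices. It repeatedly selects a row of largest norm and projects all rows orthogonally to it, stopping after $K$ selections. The barycentric coordinates of the rows are $\Pi_r$.

### 4.2. Real case

The noise in $\sum_lQ_lV$ grows with $\|V\|$, so we want small weights for which $\Pi_r^\top V$ has singular values of constant order. Selecting $K$ suitable nodes gives $\|V\|=1$. Above the scale $s_*$, spectral weights do better.

We learn $W$, $V$ and the memberships from three disjoint sets of layers $\mathcal L_1,\mathcal L_2,\mathcal L_3$. For a matrix $V$ with $n$ rows and $t\in\{2,3\}$, define

$$
T_t(V)=\frac1\Delta\sum_{l\in\mathcal L_t}[Q_lV]_h,\qquad h=\sqrt{(\|V\|^2+d)\Delta/\log n}.
$$

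Set $b_1=12K^2/\sqrt\gamma$, $b_2=25C_1$ and $\delta=\sqrt{n\Delta}+\Delta$. Here $C_1$ is the constant of Lemma 3, which depends only on $K$.

**Algorithm 1.** *Input:* $A_1,\dots,A_L$ and $K,\rho,\gamma$.

1. *Splitting.* Assign the layers independently and uniformly to $\mathcal L_1,\mathcal L_2,\mathcal L_3$.

2. *Receiver weights.* Let $\hat U_c$ hold the eigenvectors of the $K$ largest eigenvalues of $S_c=\sum_{l\in\mathcal L_1}(A_l^\top A_l-D_l^c)$, where $D^c_l$ is the diagonal matrix of in-degrees. Independently for each $j$, draw $k_j$ uniformly from $[K]$, and then draw a sign with mean $[\sqrt n\,\hat U_c(j,k_j)]_{b_1}/b_1$. Let $W(j,:)$ be this sign times $e_{k_j}^\top$.

3. *Compression.* Concatenate the matrices $A_lW$, $l\in\mathcal L_2$, into $X_0\in\mathbb R^{n\times q_0}$, where $q_0=K|\mathcal L_2|$. Let $X=X_0$ if $n\le q_0$, and $X=X_0^\top$ otherwise. Form $X^+$ in the same way from the entrywise absolute value of $W$. Let $D=\operatorname{diag}(X^+\mathbf 1)$. Let $(\hat U,\hat\Lambda)$ be the top $K$ eigenpairs of $\hat S=XX^\top-D$, and put $\hat\lambda=\lambda_K(\hat S)$.

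4. *Sender weights.*
   - If $\hat\lambda\ge b_2\delta$, set $V=\sqrt\Delta\,\hat U\hat\Lambda^{-1/2}$ when $n\le q_0$, and $V=\sqrt\Delta\,X^\top\hat U\hat\Lambda^{-1}$ when $n>q_0$.
   - Otherwise, find the $K$-set $\mathcal J\subset[n]$ that maximizes the smallest eigenvalue of the principal submatrix $T_2(I_n)(\mathcal J,\mathcal J)$. Set $V=I_n(:,\mathcal J)$.

5. *Reconstruction.* Run SPA on the rows of $\hat Z=T_3(V)$ to get an index set $\hat{\mathcal I}$. Take the positive part of $\hat Z\hat Z(\hat{\mathcal I},:)^{-1}$ and normalize its rows to sum to one. Output this matrix as $\hat\Pi_r$.

If a step is undefined, the output is arbitrary. Step 4 examines at most $n^K$ sets, so the running time is polynomial in $n$ and $L$ for fixed $K$.

## 5. Main results

Define

$$
\varepsilon_0=\sqrt{\frac{\log n}{\rho^2n^2L}},\qquad
\varepsilon(s)=\sqrt{\frac{\log n}{s\rho^2n^2L}}+\sqrt{\frac{\log n}{\rho nL}} .
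$$

**Theorem 1** (lower bound). Fix $K\ge2$ and $0<\gamma\le(4K)^{-2K-1}$. There are $c,n_0>0$ such that the following holds for $n\ge n_0$, $L\ge2$, $\rho\in(0,1]$ and $1\le s\le n/(100K)$. Every estimator $\hat\Pi$ satisfies

$$
\sup_{\theta\in\Theta(s)}\mathbb P_\theta\big(\ell(\hat\Pi,\Pi_r)\ge c\min\{1,\varepsilon\}\big)\ge\tfrac12
$$

in each of these cases:

(a) $\varepsilon=\varepsilon(s)$;

(b) $\varepsilon=\varepsilon_0$, provided that $s\le s_*/(14\sqrt K)$.

The conclusion remains true if $\Pi_c$ is known, pure and balanced, and every $B_l$ satisfies $\sigma_K(B_l)\ge(4K)^{-K}$.

**Theorem 2** (upper bound). Fix $K\ge2$ and $\gamma>0$. There are constants $C_0,C$ such that the following holds when $n\rho\le1$, $\rho^2n^2L\ge C_0\log n$, $s\ge1$ and $\theta\in\Theta(s)$. With probability $1-o(1)$, the output of Algorithm 1 satisfies

(a) $\ell(\hat\Pi_r,\Pi_r)\le C\varepsilon_0$;

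(b) $\ell(\hat\Pi_r,\Pi_r)\le C\varepsilon(s)$, provided that $s\ge Cs_*$.

Together, the two theorems answer Questions 1 and 2.

**Corollary 1.** Fix $K\ge2$ and $0<\gamma\le(4K)^{-2K-1}$. Suppose that $n$ is large, $n\rho\le1$, $\rho^2n^2L\ge C_0\log n$ and $1\le s\le n/(100K)$. Then

$$
\mathcal R(s)\asymp
\begin{cases}
\varepsilon_0,& s=1\ \text{ or }\ s\le s_*/(14\sqrt K),\\
\varepsilon(s),& s\ge Cs_* .
\end{cases}
$$

Moreover, along any sequence with $n\to\infty$, $n\rho\le1$ and $L\ge2$, a uniformly consistent estimator on $\Theta(1)$ exists if and only if $\rho^2n^2L/\log n\to\infty$.

If $s_*\to\infty$ and $n\rho\to0$, multiplying $s$ by a constant near $s_*$ therefore divides the minimax error by a diverging factor, of order $\min\{s_*,1/(n\rho)\}^{1/2}$.

**Remark 2.** Some upper restriction on $n\rho$ is needed for any bound of the form (1). For $L=2$, constant $\rho$ and $s=n/(100K)$, Theorem 1(a) gives a lower bound of order $\sqrt{\log n/n}$, which exceeds (1). The proof in [1] does confine itself to a highly sparse regime. None of our arguments uses Theorem 1 of [1].

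## 6. Examples

### 6.1. The size of the jump

Take $\rho=n^{-3/2}$ and $L\asymp n^{6/5}$, so that $s_*\asymp n^{0.4}$. Omitting the common factor $\sqrt{\log n}$, the minimax error has order

- $n^{-0.1}$ for $1\le s\le cn^{0.4}$;
- $n^{-0.3}$ at $s=Cn^{0.4}$;
- $n^{-0.35}$ for $n^{0.5}\le s\le n/(100K)$.

In this example, communities of size $\sqrt n$ are as easy as balanced ones. Size $cn^{0.4}$, measured by $\lambda_K(\Pi_r^\top\Pi_r)$, is in the worst case no better than a single node.

### 6.2. The deleted diagonal

Let $K=2$, with pure balanced receivers. Let the rows of $B_l$ be $\mu_l$ and $\mu_l+\alpha\tau_l\mathbf 1/4$, where $\mu_l\in\{(\frac12,\frac14),(\frac14,\frac12)\}$ and $\tau_l=\pm1$. Each of the four combinations occurs in $L/4$ layers. Sender 1 has weight $1$ on the second community, sender 2 has weight $t$, and all other senders have weight $0$.

The terms linear in $\tau_l$ cancel in $\sum_l\Omega_l\Omega_l^\top$, so its off-diagonal entries depend on $(\alpha,t)$ only through $\alpha^2t$. Hence $(\alpha,t)=(1,\frac14)$ and $(\frac12,1)$ give the same $\mathbb ES_r$. Both choices satisfy Assumption 1 with an absolute constant, by the calculation in Section A.2. Thus $\mathbb ES_r$ does not determine $\Pi_r$ without balance. This is why we need (2) to hold on the diagonal.

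### 6.3. The role of visibility

The next result addresses Question 3. In both parts, Assumption 2 of [1] holds.

**Proposition 1.** Let $K=2$. Consider the parameters of Definition 1 with $\sigma_2(B_l)\ge1/16$ for every $l$, without Assumption 1.

(a) For all $n\ge3$, $L$ and $\rho$, every estimator has $\sup_\theta\mathbb P_\theta(\ell\ge3/4)\ge1/2$.

(b) Restrict further to $\lambda_2(\Pi_c^\top\Pi_c)\ge n/3$, so that $H_r\succeq I/768$. If $n$ is large and $\rho^2n^2L\le n$, every estimator has $\sup_\theta\mathbb P_\theta(\ell\ge1)\ge1/3$.

## 7. Conclusion

For sparse layers and visible communities, the balance condition of [1] can be removed while its sparsity condition and leading rate are kept. After that removal, both are optimal with $\log n$ in place of $\log(n+L)$. A size condition improves the rate only beyond the scale $s_*=(\rho^2nL)^{-1/2}$.

We have located this transition only up to a constant factor, and its exact position remains open. Our upper bound also does not cover growing $K$, dense layers, or large communities with $\rho^2n^2L\ll\log n$.

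## Appendix A. Proofs of theoretical results

### A.1. Cited results

Besides the scalar Bernstein and Chernoff inequalities, we use the following facts.

**(F1)** Fano's inequality. For laws $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_g$ and any test $\psi$,

$$
\frac1g\sum_{i=1}^g\mathbb P_i(\psi=i)\le\frac{\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\log2}{\log g}.
$$

**(F2)** [21, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$, we have $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$.

**(F3)** [22, Theorem 4.4.5]. An $r\times r$ matrix $\mathsf R$ of independent uniform signs satisfies $\mathbb P(\|\mathsf R\|>C(\sqrt r+t))\le2e^{-t^2}$ for $t>0$, with $C$ absolute.

**(F4)** [15, Theorem 3]. Let $\Pi$ be a membership matrix with a pure node in each community. Let $\Phi\in\mathbb R^{K\times K}$ be invertible, and put $\kappa=1+80\|\Phi\|^2/\sigma_K(\Phi)^2$. Suppose that every row of $\hat Z-\Pi\Phi$ has norm at most $\epsilon<\sigma_K(\Phi)/(4\sqrt K\kappa)$. Then SPA returns $\hat{\mathcal I}$ such that, for some permutation matrix $\mathcal P$, every row of $\hat Z(\hat{\mathcal I},:)-\mathcal P^\top\Phi$ has norm at most $\kappa\epsilon$.

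### A.2. Proof of Theorem 1

**Construction.** Let $g=\lfloor n/(2K)\rfloor$. For large $n$ we have $g\ge n/(3K)$, and so $s\le0.03g$. Choose

$$
\text{case (a): } m=\lceil8s\rceil,\ a=0;\qquad\qquad\text{case (b): } m=1,\ a=\sqrt{8s/g}.
$$

In both cases $m\le g$, $a\le1/2$, and

$$
ga^4\Delta\le1. \tag{3}
$$

Indeed, in case (b) the left side is $64s^2\Delta/g\le64n/(196Kg)\le1$.

Fix a pure $\Pi_c$ with at least $\lfloor n/K\rfloor$ nodes in each community. Let $\iota_l\in\{0,1\}$ be the parity of $l$, and put $\mu_{lk}=(\mathbf 1+e_{k+\iota_l})/4\in\mathbb R^K$ for $k<K$. For $\tau\in\{\pm1\}^L$, let $B_l$ have rows

$$
\mu_{l1}-\tfrac a4\tau_l\mathbf 1,\qquad \mu_{l2},\ \dots,\ \mu_{l,K-1},\qquad \mu_{l1}+\tfrac{1-a}4\tau_l\mathbf 1 .
$$

All entries lie in $[0,1]$.

Say that a sender has *offset* $u\in[-a,1-a]$ if its membership vector is $(1-a-u)e_1+(a+u)e_K$. Its edge probabilities are then

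$$
p_{lj}+\rho u\tau_l/4,\qquad\text{where } p_{lj}=\rho\,\Pi_c(j,:)\mu_{l1}\in[\rho/4,\rho/2].
$$

For $\xi\in\{\pm1\}^g$ and $\epsilon\in(0,1/2]$, take the following senders:

- $m$ nodes with offset $1-a$ and one node with offset $-a$, which are pure in communities $K$ and $1$ respectively;
- $g$ pure nodes in each of the communities $2,\dots,K-1$;
- $g$ nodes with offsets $a\xi_1,\dots,a\xi_g$;
- a set $\mathcal T$ of $g$ nodes, in which one node $i$ has offset $\epsilon$ and the others have offset $0$.

These are $m+1+Kg\le n$ nodes. Give the remaining nodes offset $0$.

**The parameters lie in $\Theta(s)$.** Row operations give $|\det B_l|=4^{-K}$. Since $\|B_l\|\le K$, we get $\sigma_K(B_l)\ge(4K)^{-K}$. As $\Gamma_c\succeq I/(2K)$, this gives $H_r\succeq\gamma I$.

For each $k<K$, at least $g-1$ rows of $\Pi_rB_l$ equal $\mu_{lk}^\top$. Each parity occurs in at least $L/3$ layers. Therefore

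$$
H_c\succeq\frac{g-1}{48n}\sum_{k=1}^K(\mathbf 1+e_k)(\mathbf 1+e_k)^\top=\frac{g-1}{48n}(I+\mathbf 1\mathbf 1^\top)^2\succeq\gamma I .
$$

For $x\in\mathbb R^K$, put $y=(1-a)x_1+ax_K$ and $z=x_K-x_1$. Then $x_1^2+x_K^2\le4y^2+2z^2$. A node with offset $u$ contributes $(y+uz)^2\ge u^2z^2/4-y^2/2$ to $\|\Pi_rx\|^2$.

In both cases, there is a set of at most $g$ nodes outside $\mathcal T$ whose squared offsets sum to at least $8s$. Adding the $g-1$ nodes of $\mathcal T$ with offset $0$ and the pure nodes of the middle communities, we obtain

$$
\|\Pi_rx\|^2\ge(g/2-1)y^2+2sz^2+g\sum_{1<k<K}x_k^2\ge s\|x\|^2 .
$$

So every choice of $(i,\tau,\xi)$ gives a member of $\Theta(s)$.

**Reduction to a posterior overlap.** Let $\mathbb P_i$ be the law of the data when $\tau$ and $\xi$ are independent and uniform and node $i\in\mathcal T$ has offset $\epsilon$. Let $\mathbb P_0$ be the same mixture with all offsets in $\mathcal T$ equal to zero. Let $\mathbb Q$ be the law with every offset replaced by zero. It does not depend on $\tau$.

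Write $f_{u,\tau}$ for the likelihood ratio, relative to $\mathbb Q$, of the edges sent by one node with offset $u$. By independence and $1+x\le e^x$,

$$
\mathbb E_{\mathbb Q}f_{u,\tau}f_{\tilde u,\tilde\tau}
=\prod_{l,j}\Big(1+\frac{\rho^2u\tilde u\tau_l\tilde\tau_l}{16p_{lj}(1-p_{lj})}\Big)\le e^{u\tilde uR},
\qquad R=\sum_lw_l\tau_l\tilde\tau_l . \tag{4}
$$

Here $w_l=\sum_j\rho^2/(16p_{lj}(1-p_{lj}))\le d/2$.

Let $Y$ consist of the edges sent by nodes outside $\mathcal T$. It has the same law under $\mathbb P_0$ and every $\mathbb P_i$. Let $Z_\tau$ be its likelihood ratio given $\tau$, averaged over $\xi$, and let $Z=\mathbb E_\tau Z_\tau$. Write $\langle\cdot\rangle$ for the average over two independent draws $\tau,\tilde\tau$ from the posterior given $Y$.

Given $Y$, the edges of node $i$ have likelihood ratio $\langle f_{\epsilon,\tau}\rangle$ under $\mathbb P_i$, and $1$ under $\mathbb P_0$. The edges of the other nodes of $\mathcal T$ are independent of these data and have the same law under both. The chain rule, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ and (4) give

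$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\mathbb E_0\log\langle e^{\epsilon^2R}\rangle\le\frac{\epsilon^2}{m}\log\mathbb E_0\langle e^{mR}\rangle . \tag{5}
$$

The second step uses Jensen's inequality twice, together with $\epsilon^2\le m$.

**Bounding the overlap.** Put $m_0=m(1-a)^2+a^2\le m$. By (4),

$$
\mathbb E_{\mathbb Q}Z_\tau Z_{\tilde\tau}\le e^{m_0R}\cosh(a^2R)^g\le\exp(m_0R+ga^4R^2/2).
$$

A change of measure and the Cauchy–Schwarz inequality now replace the posterior by the prior:

$$
\begin{aligned}
\big(\mathbb E_0\langle e^{mR}\rangle\big)^2
&=\big(\mathbb E_{\mathbb Q}[Z\langle e^{mR}\rangle]\big)^2
\le\mathbb E_{\mathbb Q}[Z^2\langle e^{2mR}\rangle]\\
&=\mathbb E_{\tau,\tilde\tau}\big[e^{2mR}\,\mathbb E_{\mathbb Q}Z_\tau Z_{\tilde\tau}\big]
\le\mathbb E_{\tau,\tilde\tau}\exp\big((2m+m_0)R+ga^4R^2/2\big).
\end{aligned}
$$

In the last line, $\tau$ and $\tilde\tau$ are independent and uniform. Under this law, $\mathbb Ee^{tR}\le e^{t^2\Delta/8}$ for all real $t$. Averaging over a Gaussian $t$ gives $\mathbb Ee^{\lambda R^2}\le(1-\lambda\Delta/2)^{-1/2}$ for $0\le\lambda<2/\Delta$.

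By Cauchy–Schwarz and (3), the last display is therefore at most $2^{1/4}e^{9m^2\Delta/4}$. So (5) is at most $2\epsilon^2m\Delta+1$. Since $|R|\le dL/2$, the middle term of (5) is also at most $\epsilon^2dL/2$. Hence

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le2\epsilon^2\min\{m\Delta,dL\}+1 .
$$

**Conclusion.** Take

$$
\epsilon^2=\min\Big\{\frac14,\ \frac{\log g}{8\min\{m\Delta,dL\}}\Big\}.
$$

By (F1), for large $n$ no test finds $i$ with average probability above $1/2$.

The true row of $i$ is at $\ell_1$ distance $2\epsilon$ from the common row of the other nodes of $\mathcal T$. If $\ell(\hat\Pi,\Pi_r)<\epsilon/2$, then $i$ is the only node of $\mathcal T$ whose estimated row is farther than $\epsilon$ from all other estimated rows of $\mathcal T$. So $\mathbb P_\theta(\ell\ge\epsilon/2)\ge1/2$ for some $(i,\tau,\xi)$. Substituting $m\le9s$ in case (a) and $m=1$ in case (b) proves the theorem. ∎

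### A.3. Proof of Theorem 2

We assume the hypotheses of Theorem 2 throughout, and take $n$ large. The constant $C_0$ is chosen last, and no other constant depends on it.

Let $H_r^{(t)}$ and $H_c^{(t)}$ be the sums in Assumption 1 restricted to $\mathcal L_t$, still divided by $L$. The summands have entries in $[0,1]$, and $L\ge\Delta\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$,

$$
|\mathcal L_t|\ge L/4,\qquad H_r^{(t)}\succeq\tfrac\gamma4I,\qquad H_c^{(t)}\succeq\tfrac\gamma4I\qquad(t=1,2,3).
$$

We condition on such a split.

If $\nu$ is a sum of independent Bernoulli variables, its $j$th factorial moment is at most $(\mathbb E\nu)^j$. Expanding in falling factorials, we get, for $\mathbb E\nu\le2d\le2$ and integers $u\ge1$,

$$
\mathbb E\nu^u\le(2u)^ud,\qquad \mathbb E[\nu(\nu-1)]^u\le C_ud^2 . \tag{6}
$$

With $F$ as in (2), define

$$
J_t=\frac1L\sum_{l\in\mathcal L_t}B_lFF^\top B_l^\top,\qquad G_t=J_t-H_r^{(t)}/n,\qquad \beta=\frac{\gamma}{72K^2b_1^2}.
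$$

By (2), conditionally on $W$ we have $\sum_{l\in\mathcal L_t}\mathbb EQ_l=\Delta\Pi_rG_t\Pi_r^\top$ for $t=2,3$.

**Lemma 1** (receiver weights). With probability $1-o(1)$, we have $2\beta I\preceq J_t\preceq KI$ and $\beta I\preceq G_t\preceq KI$ for $t=2,3$.

*Proof.* The matrix $S_c$ is a sum of at most $nL$ independent matrices $Y=aa^\top-\operatorname{diag}(a)$, where $a^\top$ is a row of some $A_l$. Put $\nu=\|a\|_1$. Then $Y$ vanishes outside the support of $a$, and $\|Y\|\le(\nu-1)_+$. Hence, for $|t|\le1$,

$$
e^{tY}\preceq I+tY+t^2(e^{\nu-1}-1)\operatorname{diag}(a).
$$

Also $\mathbb E[(e^{\nu-1}-1)a_j]\le\rho(e^{(e-1)d}-1)\le5\rho d$. Since $\log x\le x-1$, it follows that $\log\mathbb Ee^{tY}\preceq t\,\mathbb EY+5t^2\rho d\,I$.

Repeated use of (F2) gives $\mathbb E\operatorname{tr}e^{t(S_c-\mathbb ES_c)}\le ne^{5t^2\Delta}$. Taking $t=\pm\sqrt{\log n/\Delta}$, we get $\|S_c-\mathbb ES_c\|\le7\sqrt{\Delta\log n}$ with probability at least $1-2/n$.

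The matrix $\tilde S=(\Delta/n)\Pi_cH_c^{(1)}\Pi_c^\top$ has rank $K$. It differs from $\mathbb ES_c$ only on the diagonal, by at most $\Delta/n$. Thus $\|S_c-\tilde S\|\le\eta\Delta$, where $\eta=7\sqrt{\log n/\Delta}+1/n$.

Let $P_\perp=I-\hat U_c\hat U_c^\top$. Weyl's inequality gives $\lambda_{K+1}(S_c)\le\eta\Delta$, so $\|P_\perp\tilde SP_\perp\|\le2\eta\Delta$. Hence $\|P_\perp\Pi_c\|^2/n\le8\eta/\gamma$. The matrix $F_0=\Pi_c^\top\hat U_c/\sqrt n$ therefore satisfies

$$
F_0F_0^\top\succeq\Gamma_c-(8\eta/\gamma)I .
$$

No eigengap was needed for this step.

Given $\hat U_c$, we have $Kb_1\mathbb EW=[\sqrt n\,\hat U_c]_{b_1}$. Since $|x-[x]_b|\le x^2/b$ and $\|\hat U_c\|_F^2=K$, we get $\|Kb_1\mathbb EF-F_0\|\le K/b_1$. Each entry of $F$ has variance at most $1/n$. So $\|Kb_1F-F_0\|\le2K/b_1$ with probability $1-o(1)$.

For a unit vector $x$, define a seminorm on $K\times K$ matrices by

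$$
\phi(E)^2=\frac1L\sum_{l\in\mathcal L_t}\|E^\top B_l^\top x\|^2 .
$$

It satisfies $\phi(E)\le K\|E\|$. For large $C_0$ and $n$, we have $\phi(F_0)^2\ge\gamma/4-8K^2\eta/\gamma\ge\gamma/9$. Hence

$$
\phi(Kb_1F)\ge\sqrt\gamma/3-2K^2/b_1=\sqrt\gamma/6,
$$

which says that $x^\top J_tx\ge2\beta$.

The rows of $B_lF$ have $\ell_1$ norm at most one, so $J_t\preceq KI$. Finally, $0\preceq H_r^{(t)}\preceq KI$ gives the bounds on $G_t$. ∎

From now on, we also condition on the layers in $\mathcal L_1$ and on a matrix $W$ that satisfies Lemma 1.

**Lemma 2** (truncated sums). Let $t\in\{2,3\}$. Let $V$ be a fixed matrix with at most $n$ columns, each column $v$ satisfying $\|\Pi_r^\top v\|\le C$. With probability at least $1-2/n$, every entry of $T_t(V)-\Pi_rG_t\Pi_r^\top V$ is at most $C'\sqrt{(\|V\|^2+d)\log n/\Delta}$ in absolute value.

*Proof.* Put $w=\|V\|^2+d$. Fix $i$, a column $v$ and a layer $l$, and let $\nu$ be the out-degree of $i$ in that layer. Write $N=WW^\top-I$, whose entries lie in $\{0,\pm1\}$. Then

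$$
e_i^\top Q_lv=v_iQ_l(i,i)+\sum_jA_l(i,j)y_j,\qquad y_j=\sum_{j'}\sum_{i'\ne i}N(j,j')\,v_{i'}A_l(i',j').
$$

Since $|Q_l(i,i)|\le\nu(\nu-1)$, the first term has second moment at most $Cd^2\|v\|^2$ by (6).

The variables $y_j$ are independent of row $i$ of $A_l$. They satisfy

$$
\operatorname{Var}y_j\le d\|v\|^2,\qquad |\mathbb Ey_j|\le d\big(\|\Pi_r^\top v\|_1+|v_i|\big).
$$

So $\mathbb Ey_j^2\le Cdw$. Conditioning on row $i$ and applying Cauchy–Schwarz, the second term has second moment at most $\mathbb E\nu^2\max_j\mathbb Ey_j^2\le Cd^2w$.

The second moments therefore sum over layers to at most $Cw\Delta$. Truncation at $h$ changes the sum of the means by at most $Cw\Delta/h$. By Bernstein's inequality, the truncated sum is within $C(\sqrt{w\Delta\log n}+h\log n)$ of its mean with probability at least $1-2n^{-3}$. Both errors are $O(\sqrt{w\Delta\log n})$. Divide by $\Delta$ and take a union bound. ∎

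Let $X$ have size $p\times q$, where $p\le q$. Write $M=\mathbb EX$ and $\Xi=X-M$. Let $P$ be the orthogonal projection onto the row space of $M$, which has dimension $K$.

**Lemma 3** (noise in the compressed network). There is $C_1\ge1$, depending only on $K$, such that with probability $1-o(1)$,

$$
\|D\|\le2dq,\qquad\|\Xi P\|^2\le C_1\delta,\qquad\|\Xi\Xi^\top-D\|\le C_1\delta .
$$

*Proof.* The columns of $W$ have disjoint supports. So distinct entries of $X$ involve disjoint sets of edges, and they are independent. Each entry is a signed sum of at most $n$ edge indicators, and the matching entry of $X^+$ is the unsigned sum.

Put $\omega=d\sqrt{pq}$. Since $L/2\le q_0\le KL$, we have

$$
\sqrt n\le\omega\le\sqrt{Kn\Delta},\qquad dp\le\omega\le dq,\qquad d^2q\ge1,\qquad n\ge p\to\infty .
$$

*The matrix $D$.* Each diagonal entry is a sum of independent indicators with mean at most $dq$, and $dq\ge\sqrt n$. Chernoff's inequality and a union bound give the first claim.

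*The projection.* Fix a unit vector $v$. The coordinates of $\Xi v$ are independent. Their second moments are at most $d$, and by (6) their fourth moments are at most $Cd$. Chebyshev's inequality gives

$$
\mathbb P(\|\Xi v\|^2>2\omega)\le Cpd/\omega^2=o(1).
$$

Summing over an orthonormal basis of the range of $P$ gives $\|\Xi P\|^2\le2K\omega$.

*The diagonal of $\Xi\Xi^\top-D$.* Let $x$ be an entry of $X$ with mean $\mu$, and let $\nu$ be the matching entry of $X^+$. Then

$$
(x-\mu)^2-\nu=(x^2-\nu)-2\mu x+\mu^2,\qquad |x^2-\nu|\le\nu(\nu-1),\qquad|\mu|\le d .
$$

This variable has mean in $[-d^2/n,0]$. By (6), its second and fourth moments are at most $Cd^2$.

A diagonal entry of $\Xi\Xi^\top-D$ is a sum of $q$ independent variables of this kind. Its mean is at most $qd^2/n\le\Delta$ in absolute value. Its fourth central moment is at most $C(qd^2+q^2d^4)\le C\omega^4/p^2$. So all diagonal entries are at most $\omega+\Delta$ in absolute value, with probability at least $1-C/p$.

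*The off-diagonal part.* Write $\operatorname{off}(\cdot)$ for a matrix with its diagonal set to zero. Let $Y=X-\tilde X$, where $\tilde X$ is an independent copy of $X$. Then $\mathbb E[\operatorname{off}(YY^\top)\mid X]=\operatorname{off}(\Xi\Xi^\top)$. With $k=\lceil\log p\rceil$, Jensen's inequality gives

$$
\mathbb E\|\operatorname{off}(\Xi\Xi^\top)\|^{2k}\le\mathbb E\operatorname{tr}\big[\operatorname{off}(YY^\top)^{2k}\big].
$$

The entries of $Y$ are independent and symmetric, with variance at most $2d$. Put $b=(8k)^2$. By (6), their $u$th moments are at most $2d\,b^{u-2}$ for every even $u$ with $2\le u\le4k$.

Expand the trace over closed walks of length $4k$ that alternate between rows and columns, with consecutive rows distinct. Only walks that traverse every edge an even number of times contribute. Group these walks into *shapes*, by relabelling rows and columns.

Suppose that a shape has $x$ rows, $y$ columns and $z$ distinct edges. Then $z\le2k$, and connectedness gives $x+y-1\le z$. Every column is adjacent to two distinct rows, so also $2y\le z$.

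Let $r=2k$. For large $n$, we have $r\le p$ and $b^2\le2\omega/r$. The inequalities above give

$$
(p/r)^{x-1}(q/r)^y\le(p/r)^{z}(q/p)^y\le(\sqrt{pq}/r)^z .
$$

The contribution of the shape is therefore at most

$$
p^xq^y(2d)^zb^{4k-2z}\le p\,r^{x+y}(2\omega/r)^{z}b^{4k-2z}\le p\,r^{x+y}(2\omega/r)^{2k}.
$$

To sum over shapes, let $\mathsf R$ be a $2r\times2r$ matrix of independent uniform signs. Since $x,y\le r$, each of our shapes contributes at least $r^{x+y}$ to $\mathbb E\operatorname{tr}(\mathsf R\mathsf R^\top)^{2k}$. All other contributions are nonnegative. By (F3),

$$
\sum_{\text{shapes}}r^{x+y}\le2r\,\mathbb E\|\mathsf R\|^{4k}\le2r(Cr)^{2k}.
$$

Thus $\mathbb E\|\operatorname{off}(\Xi\Xi^\top)\|^{2k}\le2rp\,(2C\omega)^{2k}$. By Markov's inequality, $\|\operatorname{off}(\Xi\Xi^\top)\|\le2eC\omega$ with probability at least $1-2r/p=1-o(1)$. ∎

**Lemma 4** (sender weights). With probability $1-o(1)$, the singular values of $\Pi_r^\top V$ lie in $[1/C,C]$ and $\|V\|\le C$. If $s\ge(4b_2/\beta)s_*$, then also $\|V\|^2\le C(1/s+d)$.

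*Proof.* We work on the event of Lemma 3 and the event of Lemma 2 for $T_2(I_n)$.

Let $M_0=\mathbb EX_0$. Then $M_0M_0^\top=\Delta\Pi_rJ_2\Pi_r^\top$, so $\lambda_K(MM^\top)\ge2\beta s\Delta$. Since $M=MP$,

$$
\pm(M\Xi^\top+\Xi M^\top)\preceq\tfrac12MM^\top+2\,\Xi P\Xi^\top .
$$

Lemma 3 then gives

$$
\tfrac12MM^\top-3C_1\delta I\preceq\hat S\preceq\tfrac32MM^\top+3C_1\delta I,\qquad \hat\lambda\ge\beta s\Delta-3C_1\delta . \tag{7}
$$

*Case 1: $\hat\lambda<b_2\delta$.* By Lemma 2, for large $C_0$ every $K\times K$ principal submatrix of $T_2(I_n)-\Pi_rG_2\Pi_r^\top$ has norm at most $\beta/4$. A set of $K$ pure nodes, one from each community, thus has objective value at least $3\beta/4$ in Step 4.

Hence the selected set satisfies $V^\top\Pi_rG_2\Pi_r^\top V\succeq(\beta/2)I$. The singular values of $\Pi_r^\top V$ therefore lie in $[\sqrt{\beta/(2K)},\sqrt K]$, and $\|V\|=1$.

By (7), $s\le2b_2\delta/(\beta\Delta)=(2b_2/\beta)(s_*+1)$. If $s\ge(4b_2/\beta)s_*$, this forces $s\le4b_2/\beta$. In that event $\|V\|^2=1\le C/s$.

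*Case 2: $\hat\lambda\ge b_2\delta$.* Now $3C_1\delta\le\hat\lambda/2$, so (7) gives $\Delta/\hat\lambda\le2/(\beta s)$. Put $\Psi=\hat U\hat\Lambda^{-1/2}$. Since $\Psi^\top\hat S\Psi=I$, (7) also gives

$$
\tfrac13I\preceq\Psi^\top MM^\top\Psi\preceq3I .
$$

If $n\le q_0$, then $M_0^\top V/\sqrt\Delta=M^\top\Psi$ has singular values in $[1/2,2]$, and $\|V\|^2=\Delta/\hat\lambda$.

If $n>q_0$, then $M=M_0^\top$ and $q=n$. The identity $MX^\top=\hat S-\Xi PM^\top-(\Xi\Xi^\top-D)$ gives

$$
M_0^\top V/\sqrt\Delta=\hat U-\Xi P(M^\top\Psi)\hat\Lambda^{-1/2}-(\Xi\Xi^\top-D)\hat U\hat\Lambda^{-1}.
$$

The last two terms have total norm at most $\sqrt{3C_1/b_2}+C_1/b_2<1/2$. So the singular values again lie in $[1/2,2]$. Moreover, since $\hat\lambda^2\ge b_2^2n\Delta$,

$$
\|V\|^2=\Delta\big\|\hat\Lambda^{-1}\hat U^\top(\hat S+D)\hat U\hat\Lambda^{-1}\big\|\le\frac\Delta{\hat\lambda}+\frac{2dn\Delta}{\hat\lambda^2}\le\frac\Delta{\hat\lambda}+d .
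$$

In both situations, $\|V\|^2\le2/(\beta s)+d$. Also, $(\Pi_r^\top V)^\top J_2(\Pi_r^\top V)=V^\top M_0M_0^\top V/\Delta$ has eigenvalues in $[1/4,4]$. The bounds on $J_2$ in Lemma 1 finish the proof. ∎

**Completion of the proof.** Condition also on the layers in $\mathcal L_2$, and suppose that $V$ satisfies Lemma 4. The matrix $\Phi=G_3\Pi_r^\top V$ has singular values in $[1/C,C]$. By Lemma 2, with probability at least $1-2/n$, every row of $E=\hat Z-\Pi_r\Phi$ has norm at most

$$
\epsilon=C\sqrt{(\|V\|^2+d)\log n/\Delta}.
$$

We can make $\epsilon$ smaller than any given constant by choosing $C_0$ large.

By (F4), the matrix $\hat\Phi=\hat Z(\hat{\mathcal I},:)$ satisfies $\|\hat\Phi-\mathcal P^\top\Phi\|\le C\epsilon$ for some permutation matrix $\mathcal P$. In particular, $\|\hat\Phi^{-1}\|\le C$. Every row of

$$
\hat Z\hat\Phi^{-1}-\Pi_r\mathcal P=\big(E+\Pi_r\mathcal P(\mathcal P^\top\Phi-\hat\Phi)\big)\hat\Phi^{-1}
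$$

therefore has $\ell_1$ norm at most $C\epsilon$. Taking positive parts does not increase this error, and normalizing at most doubles it. The two bounds on $\|V\|$ in Lemma 4 now give parts (a) and (b). ∎

### A.4. Proof of Proposition 1

In both parts, $\tau_1,\dots,\tau_L$ are independent uniform signs. The matrices below have $|\det B_l|\ge1/8$ and $\|B_l\|\le2$, so $\sigma_2(B_l)\ge1/16$.

(a) Take

$$
B_l=\begin{pmatrix}1/2&1/2\\1/2&1/2+\alpha\tau_l\end{pmatrix}.
$$

Sender 1 and receiver 1 are pure in the second community, and sender 2 has weight $t$ on it. All other senders and receivers are pure in the first community.

Only the pair $(A_l(1,1),A_l(2,1))$ depends on $\tau_l$. After averaging over $\tau_l$, both entries have mean $\rho/2$, and their product has mean $\rho^2(1/4+t\alpha^2)$. These three numbers determine the law of the pair.

Hence $(t,\alpha)=(1,1/4)$ and $(1/4,1/2)$ give the same mixture law for all the data. The two sending membership matrices are at distance $3/2$ in the loss $\ell$. No estimate is within less than $3/4$ of both, and the claim follows.

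(b) Take

$$
B_l=\begin{pmatrix}1/2&1/2\\1/2+\tau_l/4&1/2-\tau_l/4\end{pmatrix}.
$$

Let the receivers be pure, with independent uniform labels $v_j\in\{\pm1\}$. For $i=1,2$, let $\mathbb P_i$ be the mixture law in which sender $i$ is pure in the second community and all other senders are pure in the first. Under $\mathbb Q$, let all entries be independent $\mathrm{Bernoulli}(\rho/2)$.

Put $w=\rho/(8-4\rho)\le\rho/4$. As in (4),

$$
1+\chi^2(\mathbb P_i\|\mathbb Q)\le\mathbb Ee^{w(\tau^\top\tilde\tau)(v^\top\tilde v)}\le\mathbb Ee^{w^2n(\tau^\top\tilde\tau)^2/2}\le(1-w^2nL)^{-1/2}\le\sqrt{16/15}.
$$

The last step uses $\rho^2nL\le1$. Each $\mathbb P_i$ is thus within $0.1$ of $\mathbb Q$ in total variation, so $\mathbb P_1$ and $\mathbb P_2$ are within $0.2$ of each other.

The two sending membership matrices are at distance $2$. Hence $\mathbb P_i(\ell\ge1)\ge0.4$ for some $i$. Finally, the labels violate $\lambda_2(\Pi_c^\top\Pi_c)\ge n/3$ with probability $o(1)$, which proves the claim. ∎
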